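# Bandits with Evolving States and an Unknown Evolution Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits with deterministically evolving states, where a hidden state multiplies every reward and moves at rate $\lambda$ toward a level set by the pulled arm. We prove that when $\lambda$ is unknown, the minimax regret against the best sequence of arms is $\tilde\Theta(T^{4/5})$ for any fixed number of arms. More generally, if the learner knows only that $\lambda\ge 1/H$ for some $H\le T$, the minimax regret is $\tilde\Theta(\sqrt T+H^{4/5})$.

## 1 Introduction

In the multi-armed bandit problem a learner repeatedly pulls one of $K$ arms and sees only the reward of that arm. The classical theory assumes that a pull has no effect on later rewards. Advertising and recommendation violate this assumption. Hohnhold et al. (2015) found that the ads shown to users gradually change their willingness to click, and that the change follows an exponential curve.

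Khosravi et al. (2023) formalized this as *bandits with deterministically evolving states* (B-DES). Each arm has an immediate reward and a long-run level. A hidden state scales the rewards, and each pull moves the state a fraction $\lambda$ of the way to the level of the pulled arm. Since actions change the future, the learner is compared with the best *sequence* of arms. This is a form of policy regret (Arora et al., 2012).

The algorithms of Khosravi et al. are given $\lambda$. For unknown $\lambda$ they obtain sublinear regret only under an extra assumption, either on the rewards or on the range of $\lambda$. This leaves open whether B-DES can be learned at all without prior knowledge, and at what rate.

The difficulty already appears with two arms. Suppose one arm is harmless, while the other pays more but lowers the state. The learner soon sees how fast the state falls. Whether the second arm is worth pulling depends also on how fast the state recovers, and early in the game this shows only in the curvature of the rewards. The learner cannot wait for recovery, which may take the whole horizon.

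### 1.1 Our results

We give the learner only an upper bound $H$ on the memory $\min\{T,1/\lambda\}$. The choice $H=T$ gives no information about $\lambda\in[0,1]$.

- We design the algorithm PPF (Probe, Price, Follow) and prove a regret bound of $\tilde O(K^4(\sqrt T+H^{4/5}))$. In particular, it has regret $\tilde O(K^4T^{4/5})$ on every instance, with no knowledge of $\lambda$.
- We prove a lower bound of $\Omega(H^{4/5})$. It holds with two arms, even if the learner is told $\lambda$ up to a factor $1+\varepsilon$, for any fixed $\varepsilon>0$.
- Hence for fixed $K$ the minimax regret is $\tilde\Theta(\sqrt T+H^{4/5})$ for every $H\le T$. The stationary rate $\sqrt T$ survives up to memory $H=T^{5/8}$, and the rate without prior knowledge is $T^{4/5}$.

### 1.2 Related Works

**Evolving states.** The closest work is Khosravi et al. (2023). For known $\lambda$ their general bound is $\tilde O((K/\lambda)^{1/3}T^{2/3})$, which is linear at $\lambda=1/T$. They give separate algorithms for $\lambda$ much smaller than $1/T$ and for $\lambda$ near $1$. For fixed $K$, our bound with $H=\lceil1/\lambda\rceil$ improves their general bound by a polynomial factor for every $\lambda\ge1/T$.

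**Hidden linear dynamics.** Mussi et al. (2023) and Hwang et al. (2026) obtain $\tilde O(\sqrt T)$ regret with a hidden linear state, for linear and bilinear rewards respectively. Both rely on stable dynamics, whereas our memory may be as long as the horizon.

**Rested bandits.** In rested bandits each arm evolves only when it is pulled (Heidari et al., 2016; Metelli et al., 2022). Amichay and Mansour (2025) prove a rate of $\tilde\Theta(K^{3/5}T^{4/5})$ for linearly rising arms. We use their estimate of a slope by the difference of consecutive block averages. Like them, we obtain a lower bound by summing the divergence between slowly separating reward curves. Their hard instances differ in slope, while ours have equal slopes and differ in curvature.

**Other tools.** We recover a geometric ratio from three equally spaced values, as in Aitken (1926). Representing all geometric kernels by a few fixed filters is the idea of spectral filtering (Hazan et al., 2017). We also use confidence ellipsoids and determinant doubling (Abbasi-Yadkori et al., 2011), an explore-or-exploit argument in the style of Kearns and Singh (2002), and an eluder-type count (Russo and Van Roy, 2013).

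## 2 Problem Setting and Preliminaries

**The model.** A model is a triple $\theta=(\lambda,r,b)\in[0,1]\times[0,1]^K\times[0,1]^K$ with $K\ge2$. The horizon $T$ is known, and the hidden state starts at $q_1=1$. In round $t$ the learner pulls $I_t$ and observes only a Bernoulli reward $R_t$ with mean $\mu_t=r_{I_t}q_t$. The state then becomes $q_{t+1}=(1-\lambda)q_t+\lambda b_{I_t}$.

In terms of the *deficit* $z_t=1-q_t$ and the *damage* $a_i=\lambda(1-b_i)$,
$$z_{t+1}=(1-\lambda)z_t+a_{I_t}.\tag{1}$$
The *memory* of a model is $h=\min\{T,1/\lambda\}$. For an integer $1\le H\le T$, let $\Theta_H$ be the set of models with $h\le H$. Thus $\Theta_T$ contains every model.

**Policies and regret.** Let $V_m(q)$ be the largest total mean reward of a sequence of $m\le T$ pulls from state $q$. The regret of a policy is
$$\mathrm{Reg}=V_T(1)-\mathbb E\sum_{t=1}^T\mu_t=\mathbb E\sum_{t=1}^T\ell_t,\qquad \ell_t=V_{T-t+1}(q_t)-\mu_t-V_{T-t}(q_{t+1}).$$
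We call $\ell_t$ the *loss* of round $t$.

**Characterization of optimal sequences.** The total mean reward of a fixed sequence $i_1,\dots,i_m$ is affine in the initial state, with *slope*
$$p=\sum_{s=1}^m(1-\lambda)^{s-1}r_{i_s}\le h\,r_{\max}.$$
An *optimal slope at $(m,q)$* is the slope of a sequence that attains $V_m(q)$. So $V_m$ is convex and piecewise linear, and optimal slopes are subgradients.

Suppose a pull made in state $q$ is changed from arm $j$ to arm $i$, and the later pulls, which have slope $p$, are kept. The total changes by
$$(r_i-r_j)\,q-p\,(a_i-a_j).\tag{2}$$
Thus $p/q$ acts as the *price* of damage, and $0\le\ell_t\le2r_{\max}$. The next lemma controls how prices depend on the state and the horizon. Omitted proofs are in the appendix.

**Lemma 1.** *Let $\lambda<1$, $q\ge\tilde q>0$ and $\tilde m\ge\min\{m,h\ln T\}$. If $p$ and $\tilde p$ are optimal slopes at $(m,q)$ and $(\tilde m,\tilde q)$, then $p\tilde q\le\tilde pq+1$.*

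**Linear features.** One set of features serves all values of $\lambda$.

**Lemma 2.** *There are $d=Kd_0$ with $K\le d_0=O(K\ln^2T)$, vectors $\omega(\theta)\in[-1,1]^d$, and features $\psi_t\in[0,1]^d$ depending only on $I_1,\dots,I_t$, such that $|\mu_t-\langle\omega(\theta),\psi_t\rangle|\le1/T$ for every model and all $t\le T$. The coordinates form $K$ groups of size $d_0$, and $\psi_t$ is supported on group $I_t$.*

**Notations.** Primes and hats mark the quantities of models $\theta'$ and $\hat\theta$. We write $\lesssim$ for inequality up to an absolute constant, and $\tilde O$ hides powers of $\ln T$. In upper bounds we may assume that $T$ exceeds an absolute constant.

Let $\mathrm{dist}(\theta,\theta')$ be the largest value of $|\mu_t-\mu'_t|$ over all common initial states in $[0,1]$, all arm sequences and all $t\le T$. We write $\mathrm{diam}$ for the corresponding diameter. Our algorithms play arbitrarily if their set of candidate models becomes empty.

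## 3 Algorithm for a Coherent Set of Models

This section gives the last phase of PPF. It applies once the candidate models roughly agree on how much the past matters for the future.

**Definition 1.** Let $x,y$ be arm sequences of a common length $t\le T$, and let $q^x,q^y$ be the states they reach from state $1$ under $\theta$. Put $\Gamma_\theta(x,y)=V_{T-t}(q^x)-V_{T-t}(q^y)$. A set $\mathcal C$ of models is *$B$-coherent* if $|\Gamma_\theta(x,y)-\Gamma_{\theta'}(x,y)|\le B$ for all $\theta,\theta'\in\mathcal C$ and all such $x,y$.

Since $|\Gamma_\theta|\le h$, the set $\Theta_H$ is $2H$-coherent.

Among the plans that may be optimal, the algorithm follows the one that becomes informative first. Until then, both this plan and the truly optimal plan are predicted well. Let
$$A_t=\mathrm{Id}+\sum_{s\le t}\psi_s\psi_s^\top,\qquad \hat\omega_t=A_t^{-1}\sum_{s\le t}\psi_sR_s,\qquad \kappa=3\sqrt{d\ln(1+T)}.$$

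> **Algorithm 1: Follow($\mathcal C$).** Repeat the following episode until the horizon. Here $t$ is the number of rounds played so far.
> 1. For each $\theta'\in\mathcal C$ with $\|\omega(\theta')-\hat\omega_t\|_{A_t}\le\kappa$, take a continuation of $I_1,\dots,I_t$ that is optimal under $\theta'$.
> 2. Cut each continuation after the first round $u$ with $\sum_{s=t+1}^u\|\psi_s\|^2_{A_t^{-1}}>1$, if there is one.
> 3. Play the shortest resulting sequence.

**Overview of regret analysis.** Let $G_1$ be the event that the true model satisfies $\|\omega(\theta)-\hat\omega_t\|_{A_t}\le\kappa$ for all $t$.

**Lemma 3.** *Under any policy, $\Pr(G_1)\ge1-1/T$.*

**Theorem 1.** *Suppose $\mathcal C$ is $B$-coherent and contains the true model. On $G_1$, the rounds played by Follow($\mathcal C$) have total loss $O(d\ln T\,(\sqrt T+B))=\tilde O(K^2(\sqrt T+B))$.*

*Proof.* For positive semidefinite $M$ we have $\det(\mathrm{Id}+M)\ge1+\operatorname{tr}M$. So every episode but the last at least doubles $\det A_t$. Since $\det A_T\le(1+T)^d$, there are $O(d\ln T)$ episodes.

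Consider an episode of length $k$ that follows $\theta'$. Let $x$ be the sequence played up to its end. Let $y$ be the sequence that instead uses the first $k$ pulls of the continuation chosen for the true model $\theta$. Let $J_\theta$ denote the total mean reward in these $k$ rounds.

For both $x$ and $y$, the sum in step 2 is at most $1$ over the first $k-1$ rounds. By Lemma 2 and Cauchy–Schwarz, $|J_\theta-J_{\theta'}|\le2\kappa\sqrt k+3$ on both.

The loss of the episode is $J_\theta(y)-J_\theta(x)+\Gamma_\theta(y,x)$. The same expression for $\theta'$ is nonpositive, because $x$ is optimal for $\theta'$. So the loss is at most $4\kappa\sqrt k+6+B$. Summing over episodes with Cauchy–Schwarz gives the claim. ∎

Accurate predictions imply coherence, with a factor of order $H$ rather than $T$.

**Lemma 4.** *Let $\mathcal C\subseteq\Theta_H$ contain only models with $\lambda<1$. Suppose the means of any two of them differ by at most $\Delta$ along every sequence of $T$ pulls from state $1$. Then $\mathcal C$ is $O((1+H\Delta)\ln T)$-coherent.*

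## 4 Algorithm for an Unknown Evolution Rate

In this section we reach an $\tilde O(K^2H^{4/5})$-coherent set while losing only $\tilde O(K^{5/2}H^{4/5})$.

A short probing phase determines the rewards and damages, but in general not $\lambda$. The price of damage therefore remains uncertain. The main idea is to act on the *lowest plausible price*. The learner then errs only toward too much damage, and its loss is roughly the price error times the damage it causes.

Damage also reveals $\lambda$. Suppose rewards are measured to accuracy $\sigma$ and the candidates have diameter $\Delta$. The price error is of order $h\sqrt\Delta$, while the deficit can reach only about $\sqrt{\sigma/\Delta}$ before the diameter halves. The product $h\sqrt\sigma$ does not depend on $\Delta$. Balancing it against the cost $\sigma^{-2}$ of a measurement gives $H^{4/5}$.

We turn to the details. We may assume $H\ge T^{5/8}$, since raising $H$ to $\lceil T^{5/8}\rceil$ changes the claimed bound by a constant factor. If $K>H^{1/10}$, then $K^2H\le K^4H^{4/5}$, and PPF simply runs Follow($\Theta_H$). So assume also $K\le H^{1/10}$, and set
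$$n=\lceil H^{4/5}\rceil,\quad n_0=K^2\lceil H^{2/5}\rceil,\quad \eta=2H^{-1/5}\sqrt{\ln T},\quad \sigma=H^{-1/5}\eta,$$
$$S=\lceil3d_0\log_2T\rceil,\quad \tau=4\sigma\sqrt S,\quad \Delta_0=K^2\eta\ln^2T.$$
Note that $H\sigma/n\le\eta$, $S\lesssim K\ln^3T$ and $\tau\lesssim K\eta$.

The algorithm starts with $n_0$ uniformly random pulls. It computes $X_i=\frac K{n_0}\sum_{t\le n_0}R_t\mathbf 1\{I_t=i\}$ and chooses a *gauge arm* $g\in\arg\max_iX_i$.

A *reading of arm $i$* plays the pair $(g,i)$ $n$ times. Its value is the average reward of the first pull in each pair. A model's *prediction* for a reading is the mean it assigns to this value, given the arms played before.

**Definition 2.** A model $\theta\in\Theta_H$ is *consistent* if:

1. $|X_i-r_i\bar q|\le\eta$ for all $i$, where $\bar q$ is its average state over the first $n_0$ rounds;
2. $(r_i-r_g)b_j\le3K\eta$ for all $i,j$;
3. it predicts every completed reading within $\sigma$.

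Let $\mathcal C$ be the current set of consistent models. A model is *slow* if $\lambda\le1/(4n)$. We write $p_m$ for a model's largest optimal slope at $(m,1)$.

> **Algorithm 2: PPF (Probe, Price, Follow).** Stop whenever the horizon is reached.
>
> **Probe.** Make the $n_0$ random pulls and choose $g$. For $i=1,\dots,K$, take three consecutive readings of arm $i$.
>
> **Price.** Skip this phase unless every consistent model is slow. Let $j^*$ minimize $b_j$ in one consistent model, and set $\Delta=\infty$. Repeat steps 1–4 until $\mathrm{diam}\,\mathcal C\le\Delta_0$ or $4S$ kicks have been made.
> 1. If $\mathrm{diam}\,\mathcal C\le\Delta/2$, start a new *epoch*. Set $\Delta=\mathrm{diam}\,\mathcal C$, pick $\hat\theta\in\mathcal C$, and set $P(m)=\inf\{p'_{m'}:\theta'\in\mathcal C,\ m\le m'\le T\}$ for every $m$.
> 2. If two consistent models disagree by more than $\tau$ on a reading of $g$ started now, take that reading.
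> 3. Otherwise, if $3H$ ordinary rounds have been played since the last kick (or since the phase began, if there was none), make a *kick*: pull $j^*$ for $n$ rounds.
> 4. Otherwise, play an *ordinary* round $t$: pull the arm of smallest index maximizing $\hat r_i-P(T-t)\,\hat a_i$.
>
> **Follow.** Run Follow($\mathcal C$).

**Overview of regret analysis.** Let $G$ be the good event that $G_1$ holds and the true model is always consistent.

**Lemma 5.** $\Pr(G)\ge1-2/T$.

We assume $G$ in the remaining lemmas. The first shows that the Price phase is skipped only when it is not needed.

**Lemma 6.** *If some model that is consistent after Probe is not slow, then $\mathcal C$ is $O(K\eta H)$-coherent.*

The Price phase is rarely interrupted.

**Lemma 7.** *The Price phase has at most $\log_2T$ epochs and completes fewer than $S$ readings. Within epochs, the arm of step 4 changes at most $S$ times in total.*

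The next two lemmas make the trade-off between damage and information precise.

**Lemma 8.** *Throughout an epoch with diameter $\Delta$, the deficit is at most $Z=O(K^{3/2}\ln^4T)\sqrt{\sigma/\Delta}$. Moreover, $Z^2\lesssim KH^{-1/5}\ln^6T$ and $Z\le1/2$.*

**Lemma 9.** *An ordinary round of such an epoch has loss $\ell_t\lesssim K\eta+h\,(Z+\sqrt\Delta\ln T)\,a_{I_t}$.*

Finally, the kicks ensure that the phase achieves its goal even if the ordinary rounds hardly move the state.

**Lemma 10.** *If the Price phase ends before the horizon, then $\mathcal C$ is $O(H\Delta_0\ln T)$-coherent.*

**Theorem 2.** *On every model in $\Theta_H$, PPF has regret $\tilde O(K^4(\sqrt T+H^{4/5}))$.*

*Proof.* The complement of $G$ contributes at most $2$. Probing, readings and kicks take at most $n_0+6Kn+6Sn=\tilde O(KH^{4/5})$ rounds, each with loss at most $2$.

The Price phase lasts at most $N=18SH$ rounds. Fix an epoch. By (1), $a_{I_t}=z_{t+1}-z_t+\lambda z_t$. Summing over the epoch and using Lemma 8,
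$$h\sum_ta_{I_t}\le hZ(1+\lambda N)\le2NZ.$$
By Lemma 9, the ordinary rounds of the epoch therefore lose
$$O\big(N(K\eta+Z^2+Z\sqrt\Delta\ln T)\big)=\tilde O(K^{5/2}H^{4/5}).$$
Here we used $Z\sqrt\Delta=\tilde O(K^{3/2}\sqrt\sigma)$ and $\sqrt\sigma=\tilde O(H^{-1/5})$. There are at most $\log_2T$ epochs.

If the Follow phase is reached, its input is $\tilde O(K^2H^{4/5})$-coherent by Lemmas 6 and 10. Theorem 1 bounds its loss by $\tilde O(K^2\sqrt T+K^4H^{4/5})$. ∎

## 5 Lower Bound for an Unknown Evolution Rate

We construct two models with the same rewards and damages but different rates. After $t$ rounds their states differ by only $O(t^2/H^2)$. The divergence accumulated by then is $O(t^5/H^4)$, so the models cannot be told apart for about $H^{4/5}$ rounds. Yet they call for different arms in each of those rounds.

**Theorem 3.** *Let $\varepsilon\in(0,1]$ and $(128/\varepsilon)^9\le H\le T$. There are two two-armed models, with rates $1/H$ and $(1+\varepsilon)/H$, such that every policy has regret $\Omega(\varepsilon^{6/5}H^{4/5})$ on one of them.*

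*Proof.* Let $\delta=\varepsilon/128$, $\lambda_1=1/H$, $\lambda_2=(1+\varepsilon)/H$ and $F_k=\sum_{u=0}^{T-1}(1-\lambda_k)^u$. Then $H/2\le F_1\le H$. The mean value theorem, applied to the first $H$ terms, gives
$$F_1-F_2\ge\frac\varepsilon H\Big(1-\frac2H\Big)^H\sum_{u<H}u\ge\frac{\varepsilon H}{16}.$$
Hence $F_2\le(1-8\delta)F_1$. Model $k$ has rate $\lambda_k$, and both models have
$$r_1=\frac{1-\delta}2,\qquad r_2=\frac12,\qquad a_1=0,\qquad a_2=a:=\frac{\delta(1+4\delta)}{F_1}\le\frac{3\delta}H.$$
These are valid models, since $a\le\lambda_k$. Let $M=\lfloor(H/\delta)^{4/5}/10\rfloor$. The assumption on $H$ gives $M\le\delta H/2$.

*Every early mistake is costly.* Take any arm sequence and a round $t\le M$. Then $q_t\ge1-\delta$, and the slope of the later pulls lies in $[r_1(F_k-t),\,r_2F_k]$. By (2), changing pull $t$ from arm 1 to arm 2 changes the total by
$$\text{at most }\ \tfrac\delta2-\tfrac\delta2(1+4\delta)(1-\delta)^2\le-\tfrac{\delta^2}2\quad\text{in model 1},$$
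$$\text{at least }\ \tfrac\delta2(1-\delta)-\tfrac\delta2(1+4\delta)(1-8\delta)\ge\tfrac{\delta^2}2\quad\text{in model 2}.$$
Let $M_2$ count the pulls of arm 2 in the first $M$ rounds. Correcting the wrong pulls one at a time shows that
$$\mathrm{Reg}_1\ge\tfrac{\delta^2}2\,\mathbb E_1[M_2],\qquad \mathrm{Reg}_2\ge\tfrac{\delta^2}2\,\mathbb E_2[M-M_2].$$

*The models are hard to distinguish.* Along a common sequence, (1) gives $z_t\le a(t-1)$ in both models. So the two deficits differ by at most $(\lambda_2-\lambda_1)at^2/2\le192\delta^2t^2/H^2$.

For $t\le M$ the two means differ by at most half of this and lie in $[1/4,1/2]$. On that interval the Bernoulli KL divergence is at most $16/3$ times the squared difference. By the chain rule, the laws of the first $M$ rounds have divergence at most
$$\tfrac{16}3\cdot96^2\,\delta^4M^5/H^4\le\tfrac12.$$
By Pinsker's inequality their total variation distance is at most $1/2$. Therefore $\mathbb E_1[M_2]+\mathbb E_2[M-M_2]\ge M/2$, and one of the two regrets is at least $\delta^2M/8$. ∎

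**Corollary 1.** *For fixed $K\ge2$ and every $1\le H\le T$, the minimax regret over $\Theta_H$ is $\tilde\Theta(\sqrt T+H^{4/5})$. Over all models it is $\tilde\Theta(T^{4/5})$.*

*Proof.* The upper bound is Theorem 2. Theorem 3 extends to $K$ arms by duplicating arm 1. Models with $\lambda=1$ and $b\equiv1$ are ordinary Bernoulli bandits, whose minimax regret is $\Omega(\sqrt T)$ (Auer et al., 2002). This also covers the values of $H$ below the constant threshold of Theorem 3 with $\varepsilon=1$. ∎

## 6 Discussion

We determined the minimax regret of B-DES with an unknown evolution rate, up to factors polynomial in $K$ and $\ln T$. The obstacle is that a cheap experiment reveals the damage of an arm but not how long the damage lasts. Acting on the lowest plausible price overcomes it, because the costly mistakes are then also the informative ones.

We did not optimize the dependence on $K$. PPF searches over sets of models, and we do not claim that it is computationally efficient. The lower bound uses two different rates, so it does not apply to a learner who is told $\lambda$ exactly. We also leave open whether one policy can attain the rate of Corollary 1 for all $H$ simultaneously.

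## A Concentration Lemmas

**Proof of Lemma 3.** We use Theorem 1 of Abbasi-Yadkori et al. (2011). It states that if $\psi_s$ is predictable and $\xi_s$ is conditionally $\frac12$-sub-Gaussian, then with probability at least $1-1/T$, for all $t$,
$$\Big\|\sum_{s\le t}\psi_s\xi_s\Big\|^2_{A_t^{-1}}\le\tfrac12\ln\big(T\sqrt{\det A_t}\big).$$
Take $\xi_s=R_s-\mu_s$ and write $\omega=\omega(\theta)$. Then
$$A_t(\hat\omega_t-\omega)=\sum_{s\le t}\psi_s\xi_s+\sum_{s\le t}\psi_s(\mu_s-\langle\omega,\psi_s\rangle)-\omega.$$
The three terms have $A_t^{-1}$-norm at most $\sqrt{d\ln(1+T)}$, $1$ and $\sqrt d$. For the second we used Lemma 2 and $\|\psi_s\|_{A_t^{-1}}\le1$. The sum is at most $\kappa$. ∎

**Proof of Lemma 5.** For $t\le n_0$, the variables $R_t\mathbf 1\{I_t=i\}-r_iq_t/K$ are martingale differences with conditional range at most $1$. By Azuma–Hoeffding, condition 1 of Definition 2 fails for a given arm with probability at most $2T^{-8}$. Hoeffding's inequality, conditionally on the past, gives the same bound for each of the at most $T$ readings.

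Next, $\bar q$ is an affine function of the independent variables $b_{I_s}$, $s\le n_0$, with coefficients in $[0,1/n_0]$. Its mean is at least $b_{\max}/K$. So $\bar q\ge b_{\max}/K-\eta$, except with probability $T^{-8}$.

Condition 1 and the choice of $g$ give $(r_i-r_g)\bar q\le2\eta$. Together with the bound on $\bar q$, this implies condition 2. A union bound with Lemma 3 finishes the proof. ∎

## B Proofs from Sections 2 and 3

**Proof of Lemma 1.** Take optimal sequences with slopes $p$ and $\tilde p$. In this proof, $q_t,\tilde q_t$ are their states and $p_t,\tilde p_t$ are the slopes of their tails from round $t$. Put $W_t=p_t\tilde q_t-\tilde p_tq_t$ and $k=\min\{m,\tilde m\}$. Suppose for contradiction that $W_1>1$.

We show by induction that $W_t>1$ and $q_t\ge\tilde q_t>0$ for $t\le k+1$. Assume this for some $t\le k$. Let $(r,b)$ and $(\tilde r,\tilde b)$ be the parameters of the two arms pulled in round $t$. Since $p_t=r+(1-\lambda)p_{t+1}$, and likewise for $\tilde p_t$,
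$$(1-\lambda)(p_{t+1}\tilde q_t-\tilde p_{t+1}q_t)=W_t-r\tilde q_t+\tilde rq_t>0.$$
So $p_{t+1}/q_t>\tilde p_{t+1}/\tilde q_t$, and in particular $p_{t+1}>\tilde p_{t+1}$. By (2) and optimality of both sequences,
$$\frac{\tilde p_{t+1}}{\tilde q_t}\,\lambda(b-\tilde b)\le\tilde r-r\le\frac{p_{t+1}}{q_t}\,\lambda(b-\tilde b).$$
It follows that $\lambda b\ge\lambda\tilde b$ and $r\le\tilde r$. Hence $q_{t+1}\ge\tilde q_{t+1}>0$. The recursions for states and slopes give
$$\begin{aligned}W_{t+1}-W_t&=(\tilde rq_t+\lambda p_{t+1}\tilde b)-(r\tilde q_t+\lambda\tilde p_{t+1}b)\\&\ge(\tilde r-r)\tilde q_t-\lambda\tilde p_{t+1}(b-\tilde b)\ \ge\ 0.\end{aligned}$$
This completes the induction.

Now $W_{k+1}>1$ forces $p_{k+1}>0$, so $m>k=\tilde m$. The hypothesis then gives $T>k\ge h\ln T$. Thus $h=1/\lambda$ and $(1-\lambda)^k\le1/T$.

Since $r\le\tilde r$ in each of the first $k$ rounds, $p-\tilde p\le(1-\lambda)^kp_{k+1}\le1$. So $W_1\le(p-\tilde p)\tilde q\le1$, a contradiction. ∎

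**Proof of Lemma 2.** Let $J=\lceil\log_2T\rceil$. For $\alpha\in\{1,\frac12,\dots,2^{-2J}\}$ and $k\ge0$, let
$$f_{\alpha,k}(u)=\binom uk\alpha^{k+1}(1-\alpha)^{u-k}\quad\text{for }u\ge k,$$
and let it be zero otherwise. This is a negative binomial probability mass function. Group $I_t$ of $\psi_t$ consists of the constant $1$ and the numbers
$$\sum_{u=0}^{t-2}f_{\alpha,k}(u)\,\mathbf 1\{I_{t-1-u}=j\},$$
for all $\alpha$, all $k<J$ and all arms $j$. The other groups are zero.

By (1), $z_t=\sum_{u=0}^{t-2}\lambda(1-\lambda)^u(1-b_{I_{t-1-u}})$. If $\lambda\le T^{-2}$, then $z_t\le1/T$ and the constant feature suffices. Otherwise choose $\alpha$ with $\alpha/2<\lambda\le\alpha$. The binomial theorem gives
$$\lambda(1-\lambda)^u=\sum_{k\ge0}\frac\lambda\alpha\Big(1-\frac\lambda\alpha\Big)^kf_{\alpha,k}(u).$$
The weights with $k\ge J$ sum to at most $2^{-J}\le1/T$. Dropping them from $\mu_t=r_{I_t}(1-z_t)$ leaves a linear function of $\psi_t$ with coefficients in $[-1,1]$. ∎

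**Proof of Lemma 4.** Let $m=T-t$ and $M=\min\{m,\lceil H\ln T\rceil\}$. Apply Lemma 1 in both directions with $q=\tilde q$. It shows that optimal slopes at $(m,q)$ and $(M,q)$ differ by at most $\min\{T,1/q\}$.

Integrating over $q$, the function $V_m-V_M$ varies by at most $1+\ln T$ on $[0,1]$. So replacing $V_m$ by $V_M$ changes each $\Gamma_\theta(x,y)$ by at most $1+\ln T$. Finally, $V_M(q^x)$ differs between two models by at most $M\Delta$, and so does $V_M(q^y)$. ∎

## C Proofs from Section 4

### C.1 The Probe phase

We use the following *three-point bound*. Suppose $Y_1-Y_2=\gamma(Y_0-Y_1)$ and $Y'_1-Y'_2=\gamma'(Y'_0-Y'_1)$, with $\gamma'\in[0,1]$ and $|Y_k-Y'_k|\le s$ for each $k$. Subtracting the two equations gives
$$|\gamma-\gamma'|\,|Y_0-Y_1|\le4s.\tag{3}$$

For any model, define
$$\rho=(1-\lambda)^2,\qquad\gamma=\rho^n,\qquad\phi=\frac1n\sum_{k=0}^{n-1}\rho^k,\qquad\beta_i=r_g\frac{(1-\lambda)b_g+b_i}{2-\lambda}.$$
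The pair $(g,i)$ maps $x=r_gq$ to $\beta_i+\rho(x-\beta_i)$. So a reading of $i$ started at $x$ has prediction $\beta_i+\phi(x-\beta_i)$ and ends at $\beta_i+\gamma(x-\beta_i)$.

Let $x_i$ and $x_{i+1}$ be the values of $x$ before and after the three probing readings of arm $i$. Their predictions are $y_i$, $y_i-D_i$ and $y_i-D_i-\gamma D_i$, where
$$D_i=(1-\gamma)(y_i-\beta_i)=\phi(1-\gamma)(x_i-\beta_i).\tag{4}$$
Let $D=\max_i|D_i|$. By (3), any two consistent models satisfy
$$|\gamma-\gamma'|\,D\le8\sigma.\tag{5}$$

A slow model has $\phi\ge\gamma\ge1/2$. Hence $|x_{i+1}-x_i|=(1-\gamma^3)|x_i-\beta_i|\le6D$. Since $y_i$ lies between $x_i$ and $x_{i+1}$, a slow model satisfies
$$|y_i-x_1|\le6KD.\tag{6}$$

**Proof of Lemma 6.** If every consistent model has $\lambda\ge1/(8n)$, then all memories are at most $8n$. So $\mathcal C$ is $16n$-coherent, which suffices.

Otherwise $\mathcal C$ contains a slow model $\theta'$ with $\gamma'\ge3/4$. By assumption it also contains a model with $\gamma\le e^{-1/2}$. By (5), $D'\lesssim\sigma$. By (6) for $\theta'$ and consistency, *every* $\theta\in\mathcal C$ has $D\lesssim\sigma$ and $|y_i-y_j|\lesssim K\sigma$. Then (4) gives
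$$(1-\gamma)\,r_g|b_i-b_j|\le2(1-\gamma)|\beta_i-\beta_j|\lesssim K\sigma.$$

Let $v=b_{\max}-b_{\min}$. Since $1-\gamma\ge\frac12\min\{1,2n\lambda\}\ge\frac n{2H}\lambda h$, we get $r_g\lambda hv\lesssim K\eta$. Condition 2 of Definition 2 extends this to $r_{\max}\lambda hv\lesssim K\eta$.

Two sequences of equal length reach states at most $\min\{1,\lambda T\}\,v=\lambda hv$ apart. Slopes are at most $Hr_{\max}$, so $|\Gamma_\theta|\lesssim K\eta H$. ∎

For slow models we measure damage in reward units. Put $c_i=r_ga_i$ and $w_t=r_gz_t$, so that $w_{t+1}=(1-\lambda)w_t+c_{I_t}$. For two models, define the relative rate error
$$E=|\lambda-\lambda'|\min\{h,h'\}.$$
It satisfies $E\le1$ and $\lambda E\le|\lambda-\lambda'|$.

**Lemma 11.** *Let $\theta,\theta'$ be any two slow models that are consistent after Probe. Then:*

- *(a) $|r_i-r'_i|\le4\eta$ and $r_i\le r_g+4\eta$.*
- *(b) $n^2|\lambda-\lambda'|\,c_{\max}\lesssim K\sigma$.*
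- *(c) $h\,|c_i-c'_i|\lesssim K\eta$.*
- *(d) If $\lambda\le\lambda'$, then $|\mu_t-\mu'_t|\lesssim K\eta+E\max_sw_s$ along any sequence from a common initial state. In either order of the rates, $\mathrm{dist}(\theta,\theta')\lesssim K\eta+Er_g$.*

*Proof.* (a) Since $K\le H^{1/10}$, we have $1-\bar q\le\lambda n_0\le\frac12H^{-1/5}\le\eta$. So $|X_i-r_i|\le2\eta$ in both models, and $g$ maximizes $X_i$.

(b) Let $s_i=(1-\lambda)c_g+c_i=(1-\rho)(r_g-\beta_i)$. From (4) and $1-\gamma=n\phi(1-\rho)$,
$$s_i=\frac{D_i}{n\phi}+(1-\rho)(r_g-y_i).\tag{7}$$
By (6), $0\le r_g-y_i\le n_0c_{\max}+6KD$. Therefore
$$c_{\max}\le2D/n+2\lambda(n_0c_{\max}+6KD).$$
As $2\lambda n_0\le1/2$, $\lambda\le1/(4n)$ and $n_0\le n$, this yields
$$c_{\max}\lesssim KD/n,\qquad r_g-y_i\lesssim KD.\tag{8}$$
For slow models $|\gamma-\gamma'|\ge n|\lambda-\lambda'|$. So (5) gives $n|\lambda-\lambda'|\max\{D,D'\}\le8\sigma$, and (b) follows.

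(c) We have $|\phi-\phi'|\le n|\lambda-\lambda'|$ and $|\rho-\rho'|\le2|\lambda-\lambda'|$. Subtract (7) for the two models. Using (a), consistency, and (8) for $\theta'$,
$$|s_i-s'_i|\lesssim\frac\sigma n+\lambda\eta+K|\lambda-\lambda'|D'\lesssim\frac{K\sigma}n+\lambda\eta.$$
Now $c_g=s_g/(2-\lambda)$ and $c_i=s_i-(1-\lambda)c_g$. Hence
$$|c_i-c'_i|\lesssim\max_j|s_j-s'_j|+|\lambda-\lambda'|\,c'_{\max}.$$
Bound the last term by (b) with the models exchanged. Then use $h\sigma/n\le\eta$ and $h\lambda\le1$.

(d) We have $|w_1-w'_1|\le4\eta$ and
$$(w-w')_{t+1}=(1-\lambda')(w-w')_t+(\lambda'-\lambda)w_t+(c-c')_{I_t}.$$
Unroll the recursion and apply (c) with the models exchanged. This gives $|w_t-w'_t|\lesssim K\eta+E\max_sw_s$. By (a), $|\mu_t-\mu'_t|\le12\eta+|w_t-w'_t|$. The last claim follows because $w_s$ and $w'_s$ are both at most $r_g+4\eta$. ∎

### C.2 The Price phase

**Proof of Lemma 7.** The value $\Delta$ is at most $1$, at least halves between epochs, and exceeds $\Delta_0\ge2/T$. So there are at most $\log_2T$ epochs.

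Within an epoch $P(T-t)$ is monotone in $t$, and each arm is selected on an interval of prices. The arm therefore changes fewer than $K$ times per epoch, and $K\log_2T\le S$.

Suppose $S$ readings are completed. Restrict all vectors to group $g$. Let $\bar\psi_k\in[0,1]^{d_0}$ be the average feature of the measured pulls in reading $k$, and let
$$Q_k=\frac{\sigma^2}{d_0}\mathrm{Id}+\sum_{j\le k}\bar\psi_j\bar\psi_j^\top.$$
Let $v=\omega(\theta')-\omega(\theta'')$ for the two models that triggered reading $k$. By Lemma 2 and consistency, $|\langle v,\bar\psi_j\rangle|\le3\sigma$ for $j<k$. Also $\|v\|_2^2\le4d_0$, so $\|v\|^2_{Q_{k-1}}\le9S\sigma^2$.

On the other hand, $|\langle v,\bar\psi_k\rangle|\ge\tau-\sigma\ge3\sigma\sqrt S$. By Cauchy–Schwarz, $\|\bar\psi_k\|_{Q_{k-1}^{-1}}\ge1$, so $\det Q_k\ge2\det Q_{k-1}$. Hadamard's inequality now gives
$$2^S\le(1+Sd_0/\sigma^2)^{d_0}<T^{3d_0},$$
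contradicting the choice of $S$. ∎

A *stretch* is a maximal run of consecutive ordinary rounds with the same arm. By Lemma 7 there are $O(S)$ stretches. During a stretch $\mathcal C$ does not change, and its members agree within $\tau$ on the readings that were not taken.

**Lemma 12.** *Let $\theta,\theta'$ be any two models consistent during a stretch of arm $i$, and let $q$ be its initial state under $\theta$. If the stretch has at least $2L+1$ rounds for an integer $1\le L\le h$, then*
$$E\,r_g\,(\lambda L)^2\,|q-b_i|\lesssim\tau.$$

*Proof.* Let $Y_k$ be the prediction for a reading of $g$ started $kL$ rounds into the stretch, for $k=0,1,2$. It is affine in the state, with coefficient $\phi r_g$. So (3) applies with ratios $(1-\lambda)^L$ and $(1-\lambda')^L$, and with $s=\tau$. Since $\lambda L\le1$,
$$|Y_0-Y_1|=\phi r_g\big(1-(1-\lambda)^L\big)|q-b_i|\ge r_g\lambda L|q-b_i|/4.$$
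For $0\le u\le\min\{2/L,1/2\}$, the derivative of $(1-u)^L$ has magnitude at least $e^{-4}L$. Therefore
$$|(1-\lambda)^L-(1-\lambda')^L|\gtrsim\min\{1,L|\lambda-\lambda'|\}\ge\lambda LE.$$
Substituting both bounds into (3) proves the lemma. ∎

**Proof of Lemma 8.** Let $\theta$ be the true model. At the start of the epoch, and in each of its ordinary rounds, $\mathrm{diam}\,\mathcal C>\Delta/2$. So some consistent $\theta'$ has $\mathrm{dist}(\theta,\theta')>\Delta/4$. Since $\Delta>\Delta_0$, Lemma 11(d) gives $Er_g\gtrsim\Delta$ for this pair.

*Readings and kicks.* We always have $\lambda z_t\le a_{\max}$, so one round moves the state by at most $a_{\max}$. A reading or kick moves it by at most $\nu=2na_{\max}$, and Probe moves it by $O(K\nu)$. Since $|\lambda-\lambda'|\ge\lambda E\ge a_{\max}E$, Lemma 11(b) gives $Er_g\nu^2\lesssim K\sigma$. Hence $\nu\lesssim\sqrt{K\sigma/\Delta}$.

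*Stretches.* A stretch of $k\le2$ rounds moves the state by at most $\nu$. For $k\ge3$, take $L=\min\{\lfloor(k-1)/2\rfloor,\lfloor h\rfloor\}$. By Lemma 12 and $|q-b_i|\le1$, the stretch moves the state by at most
$$\min\{\lambda k,\lambda h\}\,|q-b_i|\lesssim\lambda L\,|q-b_i|\lesssim\sqrt{\tau/\Delta}.$$

Earlier epochs have larger diameters, so their stretches obey the same bound. There are $O(S)$ readings, kicks and stretches in total. Thus
$$z_t\lesssim S\sqrt{(K\sigma+\tau)/\Delta}\lesssim K^{3/2}\ln^4T\,\sqrt{\sigma/\Delta}.$$
Finally, $\Delta>\Delta_0$ gives $Z^2\lesssim KH^{-1/5}\ln^6T\le H^{-1/10}\ln^6T$. This tends to $0$ because $H\ge T^{5/8}$. ∎

**Proof of Lemma 9.** Let $\theta$ be the true model, and write $m=T-t$, $q=q_t\ge1/2$, $i=I_t$ and $P=P(m)$.

*The price used.* Clearly $P\le p_m$. Let $M=\min\{m,\lceil h\ln T\rceil\}$ and $x=\sqrt\Delta/2$, and let $\tilde p$ be a true optimal slope at $(M,1-x)$. Take any $\theta'$ consistent at the start of the epoch and any $m'\ge m$. Then
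$$\begin{aligned}p'_{m'}+1\ \ge\ p'_M\ &\ge\ \frac{V'_M(1)-V'_M(1-x)}x\ \ge\ \frac{V_M(1)-V_M(1-x)-2M\Delta}x\\&\ge\ \tilde p-4M\sqrt\Delta\ \ge\ (1-x)p_m-1-4M\sqrt\Delta.\end{aligned}$$
The first and last steps are Lemma 1. The second and fourth use convexity, and the third uses $\mathrm{dist}(\theta,\theta')\le\Delta$. Hence
$$0\le p_m-P\lesssim1+h\sqrt\Delta\ln T.\tag{9}$$

*The true price.* Take an optimal sequence for the remaining $m+1$ rounds. Let $j$ be its first arm, $q^+\ge q-\lambda$ its next state, and $p$ the slope of its tail.

Convexity gives $p\le p_m$, and Lemma 1 gives $p\ge p_mq^+-1\ge p_mq-2$. So the price $\pi=p/q$ satisfies
$$p_m-4\le\pi\le p_m+2hZ.\tag{10}$$
By (2), $\ell_t\le(r_j-\pi a_j)-(r_i-\pi a_i)$.

*The loss.* If $r_g<8\eta$, then $\ell_t\le2r_{\max}\le24\eta$ by Lemma 11(a). Otherwise $P\le hr_{\max}\le3h\hat r_g$. By Lemma 11(a) and (c), every arm $k$ then satisfies
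$$P|a_k-\hat a_k|\le3h\big(|c_k-\hat c_k|+4\eta a_k\big)\lesssim K\eta.$$
The choice of $i$ in step 4 therefore gives $r_j-Pa_j\le r_i-Pa_i+O(K\eta)$. Consequently,
$$\ell_t\le O(K\eta)+(\pi-P)(a_i-a_j)\le O(K\eta)+(\pi-P)_+\,a_i+(P-\pi)_+\,a_j.$$
By (9) and (10), $(P-\pi)_+\le4$ and $(\pi-P)_+\lesssim1+h(Z+\sqrt\Delta\ln T)$. Since $a_i,a_j\le\lambda\le\eta$, the lemma follows. ∎

**Proof of Lemma 10.** If $\mathrm{diam}\,\mathcal C\le\Delta_0$, apply Lemma 4. Otherwise the phase contained $4S$ periods of $3H$ ordinary rounds, separated by kicks.

Group the periods into $2S$ consecutive pairs. By Lemma 7, some pair contains no reading and no change of the ordinary arm. It consists of two stretches of one arm $i$, each of length $3H$, with a single kick between them.

Take any $\theta,\theta'$ in the final set $\mathcal C$ with $\lambda\le\lambda'$. Both were consistent during these stretches. Since $T>H$, we have $h=1/\lambda\le H$. Let $L=\lfloor h\rfloor$.

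*The deficit in the first stretch.* Let $U_t$ be $r_g$ minus the prediction for a reading of $g$ started in round $t$. Then
$$U_t=\phi w_t+(1-\phi)r_g(1-b_g)\ge w_t/2.$$
Within the stretch, $U_{t+1}=(1-\lambda)U_t+\bar c$, where $\bar c=\phi c_i+(1-\phi)c_g$. Also $|U_t-U'_t|\le4\eta+\tau\lesssim K\eta$. By Lemma 11(b) and (c),
$$|\bar c-\bar c'|\le\max_k|c_k-c'_k|+n|\lambda-\lambda'|c_{\max}\lesssim K\eta/h.$$
Now sum the identity
$$(\lambda'-\lambda)U'_t=(U-U')_{t+1}-(1-\lambda)(U-U')_t-(\bar c-\bar c')$$
over the first $L$ rounds of the stretch. After telescoping, the right side is $O(K\eta)$. So some round $t$ of the stretch has $EU'_t\lesssim K\eta$. Since $E\le1$, also $EU_t\lesssim K\eta$, and hence
$$Er_g(1-q_t)\lesssim K\eta.\tag{11}$$

*The kick.* Lemma 12 gives $Er_g|q-b_i|\lesssim\tau$ at the start of both stretches. The distance to $b_i$ only shrinks during a stretch. So the same bound holds for $q_t$ and for the state $q^-$ just before the kick.

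The kick moves the state by at least $n\lambda|q^--b_{j^*}|/2$. Comparing the states before and after it,
$$Er_g|q^--b_{j^*}|\lesssim\frac\tau{n\lambda}\le4\eta\sqrt S.$$
Together with (11) and the triangle inequality, this gives
$$Er_g(1-b_{j^*})\lesssim K\eta+\eta\sqrt S\lesssim\Delta_0.$$

*Conclusion.* The arm $j^*$ maximizes $c_j$ in some model consistent after Probe. By Lemma 11(c), every sequence from state $1$ has
$$w_s\le hc_{\max}\le r_g(1-b_{j^*})+O(K\eta).$$
Lemma 11(d) now shows that the means of $\theta$ and $\theta'$ differ by $O(\Delta_0)$ along every such sequence. Lemma 4 completes the proof. ∎
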